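# Primal-dual path following for semidefinite programming via the arithmetic-geometric mean inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang analyzed the short step, predictor-corrector and largest step algorithms for semidefinite programming with the Nesterov-Todd direction. They proved that, from a strictly feasible pair $(X^{(0)},Z^{(0)})$ in the Frobenius neighborhood of radius $1/2$ of the central path, each algorithm brings the duality gap below $\epsilon$ in $\mathcal O(\sqrt n\log(X^{(0)}\bullet Z^{(0)}/\epsilon))$ iterations. We give a simpler, self-contained proof for the same algorithms and parameters. After scaling, the midpoint of the new primal and dual iterates is an explicit diagonal matrix. This midpoint certifies feasibility, and it bounds every eigenvalue of the new product $XZ$ from above. Since the sum of these eigenvalues is known, nothing more is needed.

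**Key words:** Semidefinite programming; Nesterov-Todd direction; Path following; Matrix arithmetic-geometric mean inequality.

## 1. Introduction

Primal-dual path following methods for semidefinite programming (SDP) attain the same iteration bounds as their counterparts in linear programming (LP). For the direction of Nesterov and Todd [8], Sturm and Zhang [12, Theorems 5.1–5.3] established such bounds for three algorithms: the short step algorithm, the predictor-corrector algorithm of Mizuno, Todd and Ye [6], and the largest step algorithm of Gonzaga [5].

The difficulty specific to SDP is that the new primal and dual iterates do not commute. Sturm and Zhang overcome it in three stages. They split the product of the scaled iterates into symmetric and skew-symmetric parts, and show that the second part can be discarded. They then estimate the symmetrized product of the two search directions. Finally, since their estimate presupposes a feasible step, they obtain feasibility by continuity in the step length. De Klerk, Roos and Terlaky [4], see also [3], follow the same plan with another proximity measure. Symmetrized products also underlie the analyses of Monteiro [7] and of Schmieta and Alizadeh [11]. The analysis in [8] relies instead on the theory of self-scaled barriers. The short analysis of Papp and Varga [9] uses self-concordance, and concerns a different direction and neighborhood.

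The proof below has none of these three stages, and it uses no barrier. We work with the *sum* of the new scaled iterates instead of their product. The equation defining the direction prescribes this sum, and in a suitable basis it is diagonal. The iterates are positive definite because they lie close to their midpoint. The inequality $xz\le((x+z)/2)^2$, which holds eigenvalue by eigenvalue for positive definite matrices, then locates the spectrum of their product. The rest of the proof is scalar arithmetic.

Several ingredients are borrowed. The eigenvalue inequality is due to Bhatia and Kittaneh [2]; we include a short proof. That the sum and the difference of the scaled directions have equal norms is a standard tool in LP [10], and serves in [3] to estimate the symmetrized product. Combining a one-sided bound with a known sum is the idea behind the LP estimate of Mizuno, Todd and Ye [6]. The scalar estimate (10) and the parameter calculations of Section 5 come from [12], and are proved again here. Our contribution is the midpoint argument of Lemma 4.2, which we have not seen in the interior point literature.

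Sections 2 and 3 define the neighborhood and the direction. Section 4 analyzes one step, and Section 5 deduces the three iteration bounds. Section 6 contains two closing remarks.

**Notation and terminology.** Matrices are real and of order $n$, and $\mathcal S$ is the space of symmetric matrices, with inner product $X\bullet Z=\operatorname{tr}XZ$ and norm $\|\cdot\|_F$. The Euclidean and spectral norms are written $\|\cdot\|$, and $e$ is the all-one vector. The relations $X\succ0$ and $X\succeq0$ mean positive definite and positive semidefinite. If $Y$ has real eigenvalues, $\lambda(Y)$ lists them in nonincreasing order. This applies to $XZ$ for $X,Z\succeq0$, since it has the eigenvalues of $X^{1/2}ZX^{1/2}$.

## 2. The problem and the primal-dual scaling

Given $C,A_1,\dots,A_m\in\mathcal S$ and $b\in\mathbb R^m$, consider the dual pair of problems

$$\min\{C\bullet X\mid A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\qquad \max\Big\{b^{\mathrm T}y\ \Big|\ Z=C-\sum_{i}y_iA_i\succeq0\Big\}.$$

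Let $\mathcal A$ be the span of the $A_i$, and $\mathcal A^\perp$ its orthogonal complement in $\mathcal S$. A feasible pair $(X,Z)$ has duality gap $X\bullet Z$, and we put $\mu:=X\bullet Z/n$. For $0<\beta<1$, let

$$\mathcal N(\beta):=\{(X,Z)\text{ feasible}\mid \|\lambda(XZ)-\mu e\|\le\beta\mu\}.$$

This set is closed. A member with $\mu=0$ is optimal. A member with $\mu>0$ has $\lambda_n(XZ)\ge(1-\beta)\mu>0$, and so $X,Z\succ0$.

Fix a feasible pair with $X,Z\succ0$, and let

$$\delta:=\|\lambda(XZ)-\mu e\|/\mu,\qquad D:=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1/2}Z^{-1/2}.$$

Then $DZD=X$, that is, $D^{-1/2}XD^{-1/2}=D^{1/2}ZD^{1/2}$. Choose an orthogonal matrix $U$ that diagonalizes this last matrix, and set $L:=D^{1/2}U$. We obtain $LL^{\mathrm T}=D$ and

$$L^{-1}XL^{-\mathrm T}=L^{\mathrm T}ZL=V=\operatorname{diag}(v_1,\dots,v_n)\succ0. \tag{1}$$

As $V^2=L^{-1}XZL$, the numbers $v_j^2$ are the eigenvalues of $XZ$. Thus $\delta=\|I-V^2/\mu\|_F$ is the proximity measure of [12], and $\mathcal N(\beta)$ is the neighborhood used there, with the optimal pairs added.

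## 3. The search direction

For $\gamma\in[0,1]$, the Nesterov-Todd direction is defined by

$$\Delta X+D\,\Delta Z\,D=\gamma\mu Z^{-1}-X,\qquad \Delta X\in\mathcal A^\perp,\quad\Delta Z\in\mathcal A. \tag{2}$$

In terms of $D_X:=L^{-1}\Delta XL^{-\mathrm T}$ and $D_Z:=L^{\mathrm T}\Delta ZL$, the equation reads

$$D_X+D_Z=\gamma\mu V^{-1}-V. \tag{3}$$

Here $D_X$ and $D_Z$ range over $L^{-1}\mathcal A^\perp L^{-\mathrm T}$ and $L^{\mathrm T}\mathcal AL$, which are orthogonal complements in $\mathcal S$. Hence (2) has a unique solution, this solution is affine in $\gamma$, and $D_X\bullet D_Z=0$.

For $t\in[0,1]$, the matrices $X(t):=X+t\Delta X$ and $Z(t):=Z+t\Delta Z$ satisfy the linear constraints. Put

$$P:=\tfrac t2(D_X+D_Z),\qquad Q:=\tfrac t2(D_X-D_Z),\qquad H:=V+P.$$

Then $H$ is the midpoint of the new scaled iterates:

$$L^{-1}X(t)L^{-\mathrm T}=H+Q,\qquad L^{\mathrm T}Z(t)L=H-Q. \tag{4}$$

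All we shall use about the symmetric matrix $Q$ is its norm. By orthogonality,

$$\|Q\|_F^2=\|P\|_F^2=:\eta. \tag{5}$$

By (3), $P$ and $H$ are diagonal, with entries $p_j=\frac t2(\gamma\mu/v_j-v_j)$ and $h_j=v_j+p_j\ge v_j/2>0$. These satisfy

$$h_j^2-p_j^2=v_j(v_j+2p_j)=(1-t)v_j^2+t\gamma\mu=:\tau_j. \tag{6}$$

From (4)–(6), the new gap is

$$X(t)\bullet Z(t)=\|H\|_F^2-\|Q\|_F^2=\sum_j\tau_j=n\mu(t),\qquad\mu(t):=(1-t+t\gamma)\mu. \tag{7}$$

## 4. Technical lemmas

We start with the inequality of Bhatia and Kittaneh [2]. No novelty is claimed for its proof; see also Aujla and Bourin [1] for an argument by the minimax principle.

**Lemma 4.1.** *If $A,B\succ0$ and $H=(A+B)/2$, then $\lambda_j(AB)\le\lambda_j(H)^2$ for all $j$.*

**Proof:**
Let $c=\lambda_j(H)$. Since $A+c^2A^{-1}\succeq2cI$, we have

$$B-c^2A^{-1}\preceq2(H-cI).$$

The right side has fewer than $j$ positive eigenvalues. Hence so has the left side, and so has the congruent matrix $A^{1/2}BA^{1/2}-c^2I$. □

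The next lemma says that a step nearly attains the spectrum $\tau$.

**Lemma 4.2.** *Suppose that $\eta<\min_j\tau_j$. Then $X(t),Z(t)\succ0$, and the eigenvalues of $X(t)Z(t)$ can be arranged in a vector $\ell$ with $\|\ell-\tau\|\le2\eta$.*

**Proof:**
By (5) and (6), $\|Q\|^2\le\eta<\tau_j\le h_j^2$ for all $j$. Therefore $H\pm Q\succ0$, and (4) gives $X(t),Z(t)\succ0$.

The product $X(t)Z(t)$ is similar to $(H+Q)(H-Q)$. By Lemma 4.1, its eigenvalues can be arranged as $\ell_j=h_j^2-s_j$ with $s_j\ge0$. By (6),

$$\ell_j-\tau_j=p_j^2-s_j. \tag{8}$$

The left sides sum to zero by (7), so $\sum_js_j=\sum_jp_j^2=\eta$. Hence $\|\ell-\tau\|\le\sum_j(p_j^2+s_j)=2\eta$. □

It remains to express this in terms of $\delta$. For $\delta<1$, define

$$r:=(1-t)\delta+\frac{t^2}2\Big(n(1-\gamma)^2+\frac{\gamma^2\delta^2}{1-\delta}\Big). \tag{9}$$

**Lemma 4.3.** *Let $\delta<1$, $0<\beta<1$ and $1-t+t\gamma>0$. If $r\le\beta(1-t+t\gamma)$, then $(X(t),Z(t))\in\mathcal N(\beta)$.*

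**Proof:**
Let $w_j=v_j^2/\mu$, so that $\sum_jw_j=n$, $\|w-e\|=\delta$ and $w_j\ge1-\delta$. Then

$$\sum_j\frac{(\gamma-w_j)^2}{w_j}=n(1-\gamma)^2+\gamma^2\sum_j\frac{(1-w_j)^2}{w_j}\le n(1-\gamma)^2+\frac{\gamma^2\delta^2}{1-\delta}, \tag{10}$$

where the equality holds because both sides expand to $n-2\gamma n+\gamma^2\sum_jw_j^{-1}$. The first sum in (10), multiplied by $t^2\mu/4$, is $\eta$. Moreover, $\|\tau-\mu(t)e\|=(1-t)\delta\mu$ by (6). Consequently,

$$\|\tau-\mu(t)e\|+2\eta\le r\mu\le\beta\mu(t)<\mu(t).$$

In particular $\tau_j>2\eta$ for all $j$, so Lemma 4.2 applies. It shows that the new pair is feasible, and the triangle inequality gives $\|\ell-\mu(t)e\|\le\beta\mu(t)$. □

## 5. The three algorithms

The algorithms of [12] are instances of the following scheme.

**Algorithm 1.**
*Data:* $(X^{(0)},Z^{(0)})\in\mathcal N(1/2)$ and $0<\epsilon\le X^{(0)}\bullet Z^{(0)}$.

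**Step 0** Set $(X,Z)=(X^{(0)},Z^{(0)})$.

**Step 1** Stop if $X\bullet Z<\epsilon$.

**Step 2** Select $\gamma\in[0,1]$ and solve (2).

**Step 3** Select $t\in[0,1]$, replace $(X,Z)$ by $(X(t),Z(t))$, and go to Step 1.

We shall see that all iterates lie in $\mathcal N(1/2)$. They are therefore positive definite whenever Step 2 is reached. Put

$$\bar\gamma:=\frac1{1+1/\sqrt{2n}},\qquad K:=1+\Big\lfloor(1+\sqrt{2n})\log\frac{X^{(0)}\bullet Z^{(0)}}\epsilon\Big\rfloor .$$

Note that $2n(1-\bar\gamma)^2=\bar\gamma^2$. Since $\bar\gamma=1-1/(1+\sqrt{2n})\le\exp(-1/(1+\sqrt{2n}))$, we also have

$$\bar\gamma^K\,X^{(0)}\bullet Z^{(0)}<\epsilon. \tag{11}$$

The bounds $K$ and $2K$ below are those of [12, Theorems 5.1–5.3], namely $\mathcal O(\sqrt n\log(X^{(0)}\bullet Z^{(0)}/\epsilon))$, with explicit constants.

### 5.1. The short step algorithm

This algorithm always takes $\gamma=\bar\gamma$ and $t=1$.

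**Lemma 5.1.** *If $\delta\le1/2$, $\bar\gamma\le\gamma\le1$ and $0\le t\le1$, then $(X(t),Z(t))\in\mathcal N(1/2)$.*

**Proof:**
We have $n(1-\gamma)^2\le\gamma^2/2$ and $\delta^2/(1-\delta)\le1/2$. Thus $r\le(1-t+t^2\gamma^2)/2\le(1-t+t\gamma)/2$, and Lemma 4.3 applies. □

**Theorem 5.1.** *The short step algorithm stays in $\mathcal N(1/2)$ and stops after at most $K$ iterations.*

**Proof:**
The first claim follows from Lemma 5.1. By (7), each iteration multiplies the gap by $\bar\gamma$. Now use (11). □

### 5.2. The predictor-corrector algorithm

This algorithm alternates two kinds of iterations, beginning with a corrector. A *corrector* takes $\gamma=t=1$. A *predictor* takes $\gamma=0$ and the largest $t\in[0,1]$ for which the segment from $(X,Z)$ to $(X(t),Z(t))$ lies in $\mathcal N(1/2)$. This maximum exists because $\mathcal N(1/2)$ is closed.

**Theorem 5.2.** *The predictor-corrector algorithm stays in $\mathcal N(1/2)$ and stops after at most $2K$ iterations.*

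**Proof:**
A corrector starting with $\delta\le1/2$ has $r\le1/4$. By Lemma 4.3 it ends in $\mathcal N(1/4)$, and by (7) it preserves the gap.

The next predictor thus starts with $\delta\le1/4$. For $0\le t\le1-\bar\gamma$ we have $2nt^2\le\bar\gamma^2\le1-t$, whence

$$r\le\frac{1-t}4+\frac{nt^2}2\le\frac{1-t}2 .$$

By Lemma 4.3, the predictor has step length at least $1-\bar\gamma$. It ends in $\mathcal N(1/2)$ by definition, and by (7) it multiplies the gap by at most $\bar\gamma$. Now use (11). □

### 5.3. The largest step algorithm

This algorithm takes $t=1$ and the smallest $\gamma\in[0,1]$ such that, for every parameter in $[\gamma,1]$, the full step ends in $\mathcal N(1/2)$. In [12] the rule is also described as taking the smallest $\gamma$ for which $(X(t),Z(t))\in\mathcal N(1/2)$ for all $t\in[0,1]$. We cover both rules.

**Theorem 5.3.** *Under either rule, the largest step algorithm stays in $\mathcal N(1/2)$ and stops after at most $K$ iterations.*

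**Proof:**
Under either rule, the admissible values of $\gamma$ form a closed set, which contains $\bar\gamma$ by Lemma 5.1. So the smallest value exists and is at most $\bar\gamma$. The new pair lies in $\mathcal N(1/2)$ by definition, and (7) and (11) finish the proof. □

## 6. Concluding remarks

Identity (8) explains why these SDP algorithms obey the same estimates as their LP versions. In the setting of Lemma 4.2, put $q_j=\sqrt{s_j}$, $d_x=p+q$ and $d_z=p-q$. Then

$$d_x^{\mathrm T}d_z=0,\qquad (d_x+d_z)_j=t(\gamma\mu/v_j-v_j),\qquad \ell_j=(v+d_x)_j(v+d_z)_j .$$

These are the equations of a scaled LP step from $v$. The spectrum after the SDP step is therefore exactly the vector of complementarity products after an LP step.

The same identity gives the familiar LP constant. As $p_j^2$ and $s_j$ are nonnegative, $\|\ell-\tau\|^2\le\sum_j(p_j^4+s_j^2)\le2\eta^2$. Lemma 4.3 thus remains true, by the same proof, with $t^2/(2\sqrt2)$ in place of $t^2/2$ in (9).
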